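# The medial axis of the data governs the stability of diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the manifold hypothesis, stability estimates for denoising diffusion models contain a factor that is exponential in the inverse of the stopping time. We determine when this factor is really present. For every compactly supported target, we compute the exact exponential growth rate of all positive moments of the Jacobian determinant of the backward flow. The rate depends only on the support and is given by a variational problem on its medial axis. Growth starts at a critical moment, fixed by the best constant in a Hardy inequality. This moment is infinite exactly for convex supports and equals one for every closed manifold. We then study the law of the sampler, assuming a lower bound on the mass of small balls. For each $p>1$, polynomial $\mathbf W_p$ bounds that are linear in the score error hold from every starting point if and only if the support meets every ball in a connected set.

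## 1 Introduction

Denoising diffusion models generate data by reversing a noising process (Ho et al., 2020; Song et al., 2021). When the data lie on a low-dimensional compact set $\mathcal M$, the reversed drift is singular at the end of the trajectory, so the sampler is stopped at a small time $\varepsilon$, where the noise variance is $\sigma_\varepsilon^2$. De Bortoli (2022) gave the first quantitative guarantee in this setting. His proof bounds the *tangent process*, the derivative of the backward flow in its initial point, by $\exp[\operatorname{diam}(\mathcal M)^2/(2\sigma_\varepsilon^2)]$. This factor then multiplies the score and discretization errors.

That paper leaves two questions. It conjectures that suitable assumptions on $\mathcal M$ make the factor polynomial, but its only sufficient condition essentially forces $\mathcal M$ to be convex. It also asks which geometric properties of $\mathcal M$, beyond convexity, are reflected in the score. Later works obtained polynomial complexity through the Girsanov theorem (Chen et al., 2023; Lee et al., 2023). They bypass the flow, so they do not decide whether the exponential factor belongs to the model or only to the proof.

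We address both questions through the sets of nearest points of $\mathcal M$.

- For an arbitrary compactly supported target, we give an exact formula for the exponential growth of the moments of the determinant of the tangent process. No smoothness, reach or density assumption is needed.
- We characterize the supports for which the backward kernels are polynomially stable in $\mathbf W_p$, $p>1$. On these supports, which include spheres, flat tori and $\mathrm{SO}_3(\mathbb R)$, we prove the conjectured polynomial bound. On all other supports the stability constant is exponential.

Section 2 introduces the processes, and Section 3 states the results and compares them with earlier work. Section 4 proves the exact formula. Section 5 lists what remains open. The other proofs are in the appendix.

## 2 Diffusion models and their tangent process

Let $\pi$ be the target distribution on $\mathbb R^d$. The forward process solves $\mathrm d\mathbf X_t=-\mathbf X_t\,\mathrm dt+\sqrt2\,\mathrm d\mathbf B_t$ with $\mathbf X_0\sim\pi$. A non-constant noise schedule only changes the clock of the continuous-time processes. Set
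$$m_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t},\qquad u_t=m_t^2/\sigma_t^2,\qquad g_t=m_t/\sigma_t^2,$$
and let $p_t$ be the density of $\mathbf X_t$. For $0<\varepsilon<T$, the backward process and its tangent process are defined on $[0,T-\varepsilon]$ by
$$\begin{aligned}\mathrm d\mathbf Y_t&=\{\mathbf Y_t+2\nabla\log p_{T-t}(\mathbf Y_t)\}\,\mathrm dt+\sqrt2\,\mathrm d\mathbf B_t,\\ \mathrm d\nabla\mathbf Y_t&=\{\mathrm{Id}+2\nabla^2\log p_{T-t}(\mathbf Y_t)\}\nabla\mathbf Y_t\,\mathrm dt,\qquad\nabla\mathbf Y_0=\mathrm{Id}.\end{aligned}\tag{1}$$
We write $\mathrm Q_{t,\varepsilon}(x)$ for the law of $\mathbf X_\varepsilon$ given $\mathbf X_t=x$. If $\mathbf Y_0=x$, then $\mathbf Y_{T-\varepsilon}\sim\mathrm Q_{T,\varepsilon}(x)$.

Given a score estimate $\boldsymbol s$ and a grid $0=t_0<\dots<t_K=T-\varepsilon$ with steps $\gamma_j=t_{j+1}-t_j$, the exponential integrator is
$$Y_{j+1}=Y_j+(e^{\gamma_j}-1)\{Y_j+2\boldsymbol s(T-t_j,Y_j)\}+(e^{2\gamma_j}-1)^{1/2}Z_j,\tag{2}$$
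where the $Z_j$ are independent standard Gaussian vectors.

We use the tilted measures
$$\pi_{u,\theta}(\mathrm dz)=\exp[\langle\theta,z\rangle-u|z|^2/2-\Lambda(u,\theta)]\,\pi(\mathrm dz),$$
where $\Lambda$ normalizes the mass to one. Their mean, covariance and second moment are
$$a=\nabla_\theta\Lambda,\qquad A=\nabla_\theta^2\Lambda,\qquad b=-2\partial_u\Lambda=\operatorname{Tr}A+|a|^2.$$
The law of $\mathbf X_0$ given $\mathbf X_t=x$ is $\pi_{u_t,g_tx}$, and
$$\nabla\log p_t(x)=g_t\,a(u_t,g_tx)-x/\sigma_t^2.\tag{3}$$

## 3 Main results

Our standing assumption is that of De Bortoli (2022).

**A1.** *The support $\mathcal M$ of $\pi$ is compact and contains $0$.*

Let $D=\operatorname{diam}(\mathcal M)$, let $d_{\mathcal M}$ be the distance to $\mathcal M$, and let $\mathrm P(x)$ be the set of points of $\mathcal M$ nearest to $x$. Define $\rho\ge0$ by
$$\rho(x)^2=d_{\mathcal M}(x)^2-\operatorname{dist}(x,\operatorname{conv}\mathrm P(x))^2.$$
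This is the largest total variance of a probability measure on $\mathrm P(x)$. Hence $\rho$ is positive exactly on the *medial axis*, the set of points with more than one nearest point.

### 3.1 Moments of the tangent process

Let $\mathcal X$ be the set of locally absolutely continuous paths $x:[0,\infty)\to\mathbb R^d$ with $x_0\in\mathcal M$ and $\dot x\in\mathrm L^2$. In this subsection $T$ is fixed, and $\mathbf Y_0$ is either deterministic or standard Gaussian.

**Theorem 1.** *Assume A1. Let $q>0$ and define $\nu>0$ by $\nu(\nu+1)=2q$. Then*
$$\lim_{\varepsilon\to0}\sigma_\varepsilon^2\log\mathbb E[(\det\nabla\mathbf Y_{T-\varepsilon})^q]=\kappa(q),$$
*where*
$$\kappa(q)=\frac12\sup_{x\in\mathcal X}\Big\{\nu^2\int_1^\infty\frac{\rho(x_s)^2}{s^2}\,\mathrm ds-\int_0^\infty|\dot x_s|^2\,\mathrm ds\Big\}.\tag{4}$$

The rate does not depend on how the mass is distributed on $\mathcal M$.

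*Sketch of proof.* The Hessian in (1) takes its largest values in a layer of vanishing width around the medial axis, and the drift pushes trajectories out of this layer. The logarithm of the determinant is therefore not a continuous functional of the limiting path, and the Freidlin–Wentzell theory does not apply directly. In suitable coordinates we multiply the drift by $-\nu$. When $\nu(\nu+1)=2q$, the Girsanov density cancels the part of the functional that depends on the fine structure of the layer. The new dynamics is contractive, so its small-noise limit is well posed. Section 4 gives the details. ∎

Define $\mathfrak h\ge0$, $\alpha\in[0,\pi/2]$ and the *critical moment* $q^\star$ by
$$\mathfrak h^2=\sup_{x\in\mathcal X,\ \dot x\ne0}\frac{\int_0^\infty\rho(x_s)^2s^{-2}\,\mathrm ds}{\int_0^\infty|\dot x_s|^2\,\mathrm ds},\qquad \sin\alpha=\sup_{x\notin\mathcal M}\frac{\rho(x)}{d_{\mathcal M}(x)},\qquad q^\star=\frac{1+\mathfrak h}{2\mathfrak h^2}.$$
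Thus $\mathfrak h^2$ is the best constant in a Hardy inequality along paths leaving $\mathcal M$.

**Corollary 2.** *Assume A1.*

*(a) $\kappa(q)=0$ if $q\le q^\star$, and $\kappa(q)>0$ otherwise. Moreover,*
$$\sin\alpha\le\mathfrak h\le\sin(\min(2\alpha,\pi/2)).$$
*In particular $q^\star\ge1$.*

*(b) $q^\star=\infty$ if and only if $\mathcal M$ is convex. If $\mathcal M$ is a $\mathrm C^2$ submanifold of positive dimension without boundary, then $q^\star=1$.*

*(c) For $q\ge1$,*
$$\tfrac12\sup_x\{\nu^2\rho(x)^2-d_{\mathcal M}(x)^2\}\le\kappa(q)\le\tfrac12(\nu^2-1)\sup_x\rho(x)^2.$$

By (c), $\kappa(q)/q\to\sup\rho^2\le D^2/2$ as $q\to\infty$. The worst-case constant $D^2/2$ of De Bortoli (2022, Proposition 6) thus corresponds to the moment of infinite order. By (b), the Hessian condition in his Theorem 3 forces convexity without any smoothness or curvature hypothesis.

The determinant also controls the operator norm.

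**Proposition 3.** *Assume A1. For $q>0$, every limit point of $\sigma_\varepsilon^2\log\mathbb E\|\nabla\mathbf Y_{T-\varepsilon}\|^q$ as $\varepsilon\to0$ lies in $[\kappa(q/d),\kappa(q)]$. If $\mathrm P(x)$ consists of exactly two points, every such limit point is also at least $\frac12\{\nu^2\rho(x)^2-d_{\mathcal M}(x)^2\}$.*

The following examples are verified in Appendix B.

- If $\mathcal M$ is the boundary of a convex body of inradius $r$, then $\kappa(q)=(\nu^2-1)r^2/2$ for $q\ge1$. For an ellipsoid with a unique shortest axis, this is also the exact rate for the operator norm.
- If $\mathcal M$ consists of two unit segments meeting with turning angle $\omega\in(0,\pi/2]$, then $q^\star=(1+\sin\omega)/(2\sin^2\omega)$. Hence every value in $[1,\infty]$ is the critical moment of some support.

### 3.2 Wasserstein stability and convergence bounds

By Corollary 2 and Proposition 3, no non-convex support admits an almost sure polynomial bound on the tangent process. The *law* of the sampler may still be stable, under a coupling that does not reuse the same noise.

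We call $\mathcal M$ *ball-connected* if its intersection with every closed ball is connected or empty. Equivalently, every set $\mathrm P(x)$ is connected (Lemma D.1). Examples are convex sets, round spheres of positive dimension, and products of these. The group $\mathrm{SO}_3(\mathbb R)\subset\mathbb R^9$ is another, since in quaternion coordinates each $\mathrm P(x)$ is a projectivized eigenspace. A prolate spheroid is ball-connected, whereas an oblate one is not.

Polynomial bounds require a lower bound on mass.

**A2.** *There are $\mathtt c\in(0,1]$ and $k>0$ such that $\pi(\bar B(z,r))\ge\mathtt c\,r^k$ for all $z\in\mathcal M$ and $r\in(0,1]$.*

This holds for a positive continuous density on a compact $k$-dimensional manifold.

**Theorem 4.** *Assume A1 and let $p\in(1,\infty)$.*

*(a) Assume A2 and that $\mathcal M$ is ball-connected. For all $t\ge\varepsilon>0$ and $|x|,|y|\le R$,*
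$$\mathbf W_p(\mathrm Q_{t,\varepsilon}(x),\mathrm Q_{t,\varepsilon}(y))\le\frac{C_0}{\mathtt c}\Big(\frac{\sqrt p\,(1+R+D)}{\sigma_\varepsilon^2}\Big)^k|x-y|,$$
*where $C_0$ is a numerical constant.*

*(b) If $\mathcal M$ is not ball-connected, there are $c,C>0$ such that, for all small $\varepsilon$, some $x,y\in\bar B(0,C)$ satisfy*
$$|x-y|\le Ce^{-c/\varepsilon},\qquad \mathbf W_p(\mathrm Q_{2\varepsilon,\varepsilon}(x),\mathrm Q_{2\varepsilon,\varepsilon}(y))\ge C^{-1}e^{-c/(p\varepsilon)}.$$

The ambient dimension does not appear in (a). For the sampler, we use the score condition of De Bortoli (2022).

**A3.** *For all $t\in[\varepsilon,T]$ and $x\in\mathbb R^d$, $|\boldsymbol s(t,x)-\nabla\log p_t(x)|\le\mathtt M(1+|x|)/\sigma_t^2$, with $\mathtt M\le1/4$.*

**Theorem 5.** *Assume A1–A3. Let $p\in(1,\infty)$, $\varepsilon\le1$ and $\gamma=\max_j\gamma_j\le\sigma_\varepsilon^4/4$. If $\mathcal M$ is ball-connected and $Y_0=x$, then*
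$$\mathbf W_p(\mathcal L(Y_K),\mathrm Q_{T,\varepsilon}(x))\le C\,T(1+|x|)^{k+1}\varepsilon^{-k-2}(\mathtt M+\gamma^{1/2}),\tag{5}$$
*where $C$ depends only on $p,k,\mathtt c,D$ and $d$. If instead $Y_0\sim\mathrm N(0,\mathrm{Id})$, then*
$$\mathbf W_p(\mathcal L(Y_K),\pi)\le C\{T\varepsilon^{-k-2}(\mathtt M+\gamma^{1/2})+\varepsilon^{-k}e^{-T}+\varepsilon^{1/2}\}.\tag{6}$$
*Conversely, if $\mathcal M$ is not ball-connected, then (5) fails even when $\varepsilon^{-k-2}$ is replaced by any factor $e^{o(1/\varepsilon)}$.*

The converse concerns arbitrary starting points and horizons, as in denoising or editing a given input. We do not claim that ball-connectedness is necessary for (6).

### 3.3 Related works

The closest work is De Bortoli (2022), whose final appendix relates the size of the Hessian to non-unique projections under smoothness and curvature conditions. Chen et al. (2023) and Lee et al. (2023) prove polynomial complexity for all compactly supported targets. Their Wasserstein bounds come from total variation estimates and, for $p>1$, are not linear in the score error. Beyler and Bach (2025) obtain linear $\mathbf W_2$ bounds for bounded supports through a worst-case Hessian estimate, which again gives exponential amplification.

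Better stability is known under convexity or Lipschitz hypotheses: see Wainwright (2025) for backward kernels, and Stéphanovitch (2026) and Chewi et al. (2026) for flows. Brosse and Dalalyan (2026) derive small-noise expansions of the score near a singular support. Salmona et al. (2022) show that generators of multimodal laws have large Lipschitz constants. To our knowledge, neither the rate (4) nor the criterion of Theorem 4 has appeared before.

Several tools are borrowed.

- The coordinates in Section 4 are those of stochastic localization (Eldan, 2013; Montanari, 2023). Its tangent flow is studied for log-concave measures by Klartag and Lehec (2025).
- Removing a quadratic functional by changing the drift is a classical device (Pitman and Yor, 1982). For a two-point target, $2q=\nu(\nu+1)$ is the usual parametrization of the Pöschl–Teller potential.
- The function $\rho$ comes from geometric inference (Lieutier, 2004; Chazal et al., 2009).
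- Ball-connected sets appear in approximation theory (Vlasov, 1973) and are related to the spherical two-piece property (Banchoff, 1970).
- The proof of Theorem 4(a) adapts the path method of Holley et al. (1989).

## 4 Proof of Theorem 1

We change coordinates and measure in Section 4.1, identify the limiting dynamics in Section 4.2, and evaluate the resulting variational problem in Section 4.3.

### 4.1 Reversing the drift

Consider $\theta=g_{T-t}\mathbf Y_t$ with the clock $u=u_{T-t}-u_T$. It runs up to $U=u_\varepsilon-u_T$, and $\sigma_\varepsilon^2U\to1$. We absorb the fixed weight $e^{-u_T|z|^2/2}$ into $\pi$, which leaves the support unchanged. Since $\dot u_t=-2g_t^2$ and $\dot g_t=(1-2/\sigma_t^2)g_t$, equations (1) and (3) become
$$\mathrm d\theta_u=a(u,\theta_u)\,\mathrm du+\mathrm dW_u,\qquad J_u'=A(u,\theta_u)J_u,\qquad J_0=\mathrm{Id},\tag{7}$$
where $W$ is a Brownian motion and $\nabla\mathbf Y_{T-\varepsilon}=(g_T/g_\varepsilon)J_U$. The scalar factor is of order $\varepsilon$, and
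$$\det J_U=e^G,\qquad G=\int_0^U\operatorname{Tr}A(u,\theta_u)\,\mathrm du\in[0,D^2U].$$

It suffices to prove $U^{-1}\log\mathbb Ee^{qG}\to\kappa(q)$ for every deterministic family of initial points $\theta_0=o(U)$. Indeed, the convergence is then uniform on $|\theta_0|\le U^{3/4}$. For a Gaussian initial point, the complement of this set contributes at most $C\exp[qD^2U-cU^{3/2}]$, which tends to zero.

Let $\mathbb P^\lambda$ be the law of the solution of $\mathrm d\theta=\lambda a\,\mathrm du+\mathrm dW$ started at $\theta_0$. Write $\Delta\Lambda=\Lambda(U,\theta_U)-\Lambda(0,\theta_0)$.

**Lemma 6.** *We have*
$$e^{qG}\,\frac{\mathrm d\mathbb P^1}{\mathrm d\mathbb P^{-\nu}}=\exp\Big[(1+\nu)\Delta\Lambda+q\int_0^Ub(u,\theta_u)\,\mathrm du\Big].\tag{8}$$

*Proof.* Itô's formula gives $\Delta\Lambda=\int\langle a,\mathrm d\theta\rangle-\frac12\int|a|^2\,\mathrm du$. Since $a$ is bounded, the Girsanov theorem yields
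$$\frac{\mathrm d\mathbb P^\lambda}{\mathrm d\mathbb P^0}=\exp\Big[\lambda\Delta\Lambda+\frac{\lambda-\lambda^2}2\int_0^U|a|^2\,\mathrm du\Big].$$
Hence $\mathrm d\mathbb P^1/\mathrm d\mathbb P^{-\nu}=\exp[(1+\nu)\Delta\Lambda+q\int|a|^2\,\mathrm du]$. We conclude using $\operatorname{Tr}A+|a|^2=b$. ∎

### 4.2 Control of the limiting dynamics

Let $\mathcal C$ be the space of continuous paths $w:[0,1]\to\mathbb R^d$ with $w_0=0$, with the uniform norm. For $w\in\mathcal C$, let $\xi^U$ solve
$$\xi^U_\tau=\theta_0/U+w_\tau-\nu\int_0^\tau a(Ur,U\xi_r^U)\,\mathrm dr.$$
Set $\Phi_U(\tau,\xi)=\Lambda(U\tau,U\xi)/U$ and
$$F_U(w)=(1+\nu)\{\Phi_U(1,\xi_1^U)-\Phi_U(0,\xi^U_0)\}+q\int_0^1b(U\tau,U\xi^U_\tau)\,\mathrm d\tau.$$
By Lemma 6 and Brownian scaling,
$$\mathbb Ee^{qG}=\mathbb E\exp[UF_U(U^{-1/2}\mathbf B)].\tag{9}$$

The functions $\Phi_U$ are convex on $\mathbb R^{1+d}$. By Laplace's method they converge pointwise, hence locally uniformly, to
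$$\Phi(\tau,\xi)=\max_{z\in\mathcal M}\{\langle\xi,z\rangle-\tau|z|^2/2\}.$$
For $\tau>0$ and $x=\xi/\tau$, the set of maximizers is $\mathrm P(x)$. So $\partial\Phi(\tau,\xi)$ is the convex hull of the points $(-|z|^2/2,z)$ with $z\in\mathrm P(x)$. On $\mathrm P(x)$ we have $|z|^2=d_{\mathcal M}(x)^2-|x|^2+2\langle x,z\rangle$, which is affine in $z$. Therefore $(-\bar b/2,\bar a)\in\partial\Phi(\tau,\xi)$ if and only if
$$\bar a\in\operatorname{conv}\mathrm P(x),\qquad \bar b-|\bar a|^2=d_{\mathcal M}(x)^2-|\bar a-x|^2.\tag{10}$$

**Lemma 7.** *For each $w\in\mathcal C$ there is a triple $(\xi,\bar a,\bar b)$, unique up to null sets, such that*
$$\xi_\tau=w_\tau-\nu\int_0^\tau\bar a_r\,\mathrm dr,\qquad(-\bar b_\tau/2,\bar a_\tau)\in\partial\Phi(\tau,\xi_\tau)\quad\text{for a.e. }\tau.\tag{11}$$
*If $U_n\to\infty$ and $w^n\to w$ in $\mathcal C$, the corresponding paths $\xi^n$ converge uniformly to $\xi$, and*
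$$F_{U_n}(w^n)\to F(w):=(1+\nu)\Phi(1,\xi_1)+q\int_0^1\bar b_\tau\,\mathrm d\tau.$$

*Proof.* Let $\zeta^n_\tau=\nabla\Phi_{U_n}(\tau,\xi^n_\tau)$, the gradient being taken in both variables. This is $(-b/2,a)$ evaluated along the path, so it is uniformly bounded. Every subsequence thus has a further subsequence along which $\zeta^n$ converges weakly in $\mathrm L^2$, to some $(-\bar b/2,\bar a)$. Along it, $\xi^n$ converges uniformly to $\xi=w-\nu\int_0^\cdot\bar a$.

For $y\in\mathbb R^{1+d}$ and a Borel set $I\subset[0,1]$, convexity gives
$$\int_I\big\{\Phi_{U_n}(y)-\Phi_{U_n}(\tau,\xi^n_\tau)-\langle\zeta^n_\tau,y-(\tau,\xi^n_\tau)\rangle\big\}\,\mathrm d\tau\ge0.$$
Passing to the limit for a countable dense set of $y$ proves (11).

Suppose that $(\tilde\xi,\tilde a,\tilde b)$ also solves (11). Then $\xi-\tilde\xi$ is Lipschitz, and monotonicity of $\partial\Phi$ gives
$$\tfrac{\mathrm d}{\mathrm d\tau}|\xi-\tilde\xi|^2=-2\nu\langle\bar a-\tilde a,\xi-\tilde\xi\rangle\le0.$$
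So $\xi=\tilde\xi$. Then $\bar a=\tilde a$ a.e. by (11), and $\bar b=\tilde b$ a.e. by (10). The whole sequence therefore converges. The integral in $F_{U_n}$ is linear in $\zeta^n$ and $\Phi(0,0)=0$, which gives the last claim. ∎

The last step is where the cancellation in (8) is needed, since $\int|a|^2$ does not pass to weak limits.

### 4.3 The variational problem and conclusion

The convergence along arbitrary sequences in Lemma 7 implies that $F$ is continuous and that $F_U\to F$ uniformly on compact subsets of $\mathcal C$. For large $U$, both $|F_U|$ and $|F|$ are at most $C(1+\|w\|_\infty)$.

By Fernique's theorem, $U^{-1/2}\mathbf B$ lies outside the $1/3$-Hölder ball of radius $R$ with probability at most $Ce^{-cR^2U}$. This ball is compact in $\mathcal C$. By the Cauchy–Schwarz inequality, its complement contributes at most $\exp[U(C'-cR^2/2)]$ to (9), and likewise with $F$ in place of $F_U$. Taking $R$ large, we may replace $F_U$ by $F$ at exponential scale. Schilder's theorem and Varadhan's lemma (Dembo and Zeitouni, 1998, Theorems 5.2.3 and 4.3.1) then give
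$$\lim_{U\to\infty}U^{-1}\log\mathbb Ee^{qG}=\sup_{w\in\mathcal C\cap\mathrm H^1}\Big\{F(w)-\frac12\int_0^1|w'|^2\Big\}.\tag{12}$$

By Lemma 7, choosing such a $w$ amounts to choosing $\xi\in\mathcal C\cap\mathrm H^1$ and a measurable selection $\bar a_\tau\in\operatorname{conv}\mathrm P(\xi_\tau/\tau)$, with $w'=\xi'+\nu\bar a$.

For a.e. $\tau$, the function $r\mapsto\Phi(r,\xi_r)-\langle\bar a_\tau,\xi_r\rangle+r\bar b_\tau/2$ is differentiable and minimal at $r=\tau$. Hence
$$\Phi(1,\xi_1)=\int_0^1\{\langle\bar a,\xi'\rangle-\bar b/2\}\,\mathrm d\tau.$$
Using this identity and $q-\nu/2=\nu^2/2$, we get
$$F(w)-\frac12\int_0^1|w'|^2=\Phi(1,\xi_1)-\frac12\int_0^1|\xi'|^2+\frac{\nu^2}2\int_0^1(\bar b-|\bar a|^2).\tag{13}$$
By (10), the best choice of $\bar a_\tau$ is the projection of $\xi_\tau/\tau$ onto $\operatorname{conv}\mathrm P(\xi_\tau/\tau)$. This choice is measurable because $\mathrm P$ is upper semicontinuous with compact values. It gives $\bar b_\tau-|\bar a_\tau|^2=\rho(\xi_\tau/\tau)^2$.

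Set $x_s=s\,\xi_{1/s}$ for $s\ge1$. A direct computation gives, for $S>1$,
$$\int_{1/S}^1|\xi'|^2\,\mathrm d\tau=|x_1|^2-|x_S|^2/S+\int_1^S|\dot x_s|^2\,\mathrm ds.$$
By the Cauchy–Schwarz inequality, $|x_S|^2/S\to0$ if either $\xi\in\mathcal C\cap\mathrm H^1$ or $\dot x\in\mathrm L^2(1,\infty)$. These two conditions are therefore equivalent. Since $2\Phi(1,x_1)=|x_1|^2-d_{\mathcal M}(x_1)^2$, the supremum in (12) equals
$$\frac12\sup_x\Big\{\nu^2\int_1^\infty\frac{\rho(x_s)^2}{s^2}\,\mathrm ds-\int_1^\infty|\dot x_s|^2\,\mathrm ds-d_{\mathcal M}(x_1)^2\Big\}.$$
Finally, $d_{\mathcal M}(x_1)^2$ is the minimum of $\int_0^1|\dot x|^2$ over paths from $\mathcal M$ to $x_1$. This is (4). ∎

## 5 Conclusion

The exponential factor in stability bounds for diffusion models is determined by the sets of nearest points of the support. Their spread gives the exact growth rate of the Jacobian determinant, and their connectedness decides stability in law.

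Three questions remain open. Theorem 1 is asymptotic, so below $q^\star$ it gives subexponential growth rather than a polynomial bound. For the operator norm we obtain the exact rate only in some cases. Finally, we do not know the best exponent of $\sigma_\varepsilon$ in Theorem 4(a) for smooth supports.

## A Organization of the appendix

Appendix B proves Corollary 2 and verifies the examples. Appendix C proves Proposition 3. Appendices D and E prove Theorems 4 and 5, and do not depend on Theorem 1.

## B The critical moment

### B.1 Proof of Corollary 2

**(a)** Constant paths show that $\kappa\ge0$. If $\nu\mathfrak h\le1$, then $\kappa(q)=0$ by the definition of $\mathfrak h$. If $\nu\mathfrak h>1$, monotone convergence gives $x\in\mathcal X$ and $\delta>0$ with
$$\nu^2\int_\delta^\infty\rho(x_s)^2s^{-2}\,\mathrm ds>\int_0^\infty|\dot x_s|^2\,\mathrm ds.$$
The path $s\mapsto x_{\delta s}$ then shows that $\kappa(q)>0$. The condition $\nu\mathfrak h\le1$ is the same as $q\le q^\star$.

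For $y\notin\mathcal M$, consider the path that goes linearly from a point of $\mathrm P(y)$ to $y$ in unit time and then stays at $y$. It gives $\mathfrak h\ge\rho(y)/d_{\mathcal M}(y)$, so $\mathfrak h\ge\sin\alpha$. It also gives the lower bound in (c).

Now let $x\in\mathcal X$. For $z\in\mathrm P(x_s)$, the function $r\mapsto|x_r-z|^2-d_{\mathcal M}(x_r)^2$ is minimal at $r=s$. Thus, for a.e. $s$,
$$\tfrac{\mathrm d}{\mathrm ds}d_{\mathcal M}(x_s)^2=2\langle x_s-z,\dot x_s\rangle$$
for all $z\in\mathrm P(x_s)$, and hence for all $z\in\operatorname{conv}\mathrm P(x_s)$. This derivative is therefore at most $2(d_{\mathcal M}^2-\rho^2)^{1/2}|\dot x_s|$. For $\lambda\in(0,1]$, Young's inequality gives
$$\frac{\mathrm d}{\mathrm ds}\frac{\lambda d_{\mathcal M}^2}s\le|\dot x_s|^2-\frac{(\lambda-\lambda^2)d_{\mathcal M}^2+\lambda^2\rho^2}{s^2}.$$
Since $d_{\mathcal M}(x_s)^2/s\le\int_0^s|\dot x|^2\to0$ as $s\to0$, integration yields, for $\alpha>0$,
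$$\Big(\frac{\lambda-\lambda^2}{\sin^2\alpha}+\lambda^2\Big)\int_0^\infty\frac{\rho(x_s)^2}{s^2}\,\mathrm ds\le\int_0^\infty|\dot x_s|^2\,\mathrm ds.$$
Taking $\lambda=1$ gives $\mathfrak h\le1$. If $\alpha\le\pi/4$, taking $\lambda=1/(2\cos^2\alpha)$ gives $\mathfrak h\le\sin2\alpha$. If $\alpha=0$, then $\rho\equiv0$ and $\mathfrak h=0$.

**(b)** By (a), $q^\star=\infty$ if and only if every $\mathrm P(x)$ is a singleton. By the Bunt–Motzkin theorem, this is equivalent to convexity.

Call $x\notin\mathcal M$ *critical* if $x\in\operatorname{conv}\mathrm P(x)$, that is, if $\rho(x)=d_{\mathcal M}(x)$. The isotopy lemma (Grove, 1993; Chazal et al., 2009) states that, in the absence of critical points, the sets $\{d_{\mathcal M}\le r\}$, $r>0$, are all homeomorphic. For $r\ge D$ they are star-shaped. For a closed $\mathrm C^2$ manifold and small $r$ they deformation retract onto $\mathcal M$, whose top homology modulo 2 is non-zero. So a critical point exists, $\alpha=\pi/2$, and $q^\star=1$.

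**(c)** Since $\mathfrak h\le1$, the expression in braces in (4) is at most $(\nu^2-1)\int_1^\infty\rho(x_s)^2s^{-2}\,\mathrm ds$. This gives the upper bound. ∎

### B.2 The examples

Let $\mathcal M$ bound a convex body of inradius $r$. Then $\rho=0$ outside the body and $\rho\le r$ inside. An incenter is a local maximum of $d_{\mathcal M}$, hence critical, so the two bounds in Corollary 2(c) agree. For an ellipsoid with a unique shortest axis, the center has exactly two nearest points, and Proposition 3 applies.

For the two segments, the medial axis is the inner bisector, and $\alpha=\omega/2$. Hence $\mathfrak h\le\sin\omega$. At a small distance $y$ from the vertex along this bisector, $\rho=\frac12y\sin\omega$. The constant $4$ in Hardy's inequality $\int_0^\infty y_s^2s^{-2}\le4\int_0^\infty\dot y_s^2$ is approached by bounded non-negative functions, which can be rescaled to be uniformly small. Hence $\mathfrak h=\sin\omega$.

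## C Control of the operator norm

We prove Proposition 3 in the notation of Section 4. Since $A\succeq0$, the norm $|J_uv|$ is non-decreasing for every $v$. All singular values of $J_U$ are therefore at least one, and
$$(\det J_U)^{1/d}\le\|J_U\|\le\det J_U.$$
With Theorem 1, this proves the first claim.

Now let $\mathrm P(x)=\{z_1,z_2\}$, $\bar z=(z_1+z_2)/2$ and $\Delta=z_1-z_2$, so that $\langle\Delta,x-\bar z\rangle=0$. Set $h=x+\nu\bar z$ and $w^\star_\tau=\tau h$. The solution of (11) for $w^\star$ is $\xi_\tau=\tau x$, $\bar a=\bar z$. By (13),
$$F(w^\star)-|h|^2/2=\kappa_x:=\tfrac12\{\nu^2\rho(x)^2-d_{\mathcal M}(x)^2\}.$$

Let $W$ be the Brownian motion driving $\theta$ under $\mathbb P^{-\nu}$. For $L>0$, consider the event
$$E_L=\Big\{\sup_{u\le U}|W_u-uh|\le L\Big\}.$$
The Cameron–Martin formula, Jensen's inequality and the small-ball estimate for Brownian motion give, for $U\ge L^2$,
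$$\mathbb P^{-\nu}(E_L)\ge\exp[-U|h|^2/2-C_dU/L^2].$$
By Lemma 7, uniformly on $E_L$, we have $F_U\to F(w^\star)$ and $\sup_{u\le U}|\theta_u-ux|=o(U)$. Lemma 6 therefore yields
$$\mathbb E^1[e^{qG}\mathbf 1_{E_L}]\ge\exp[U(\kappa_x-C_d/L^2-o(1))].$$
It remains to show that $\log\|J_U\|\ge G-o(U)$ uniformly on $E_L$. Letting $L\to\infty$ then finishes the proof.

**The two weights remain comparable.** Split $\mathcal M$ by the hyperplane bisecting $z_1$ and $z_2$ into parts $\mathcal M_1\ni z_1$ and $\mathcal M_2\ni z_2$. Set
$$\eta(u,\theta)=\log\{\pi_{u,\theta}(\mathcal M_1)/\pi_{u,\theta}(\mathcal M_2)\}.$$
This function is $D$-Lipschitz in $\theta$. Fix $\delta\in(0,1/2)$. For $u\in[\delta U,U]$ and $\theta=ux+o(U)$, the measure $\pi_{u,\theta}$ conditioned on $\mathcal M_i$ converges to the Dirac mass at $z_i$. Uniformly in this range, $\eta=o(U)$ and
$$\nabla_\theta\eta=\Delta+o(1),\qquad\partial_u\eta=-\langle\Delta,\bar z\rangle+o(1),$$
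$$a=\bar z+\tfrac12\tanh(\eta/2)\Delta+o(1),\qquad A=\frac{\Delta\Delta^\top}{4\cosh^2(\eta/2)}+o(1).$$

Let $\psi_u=\theta_u-(W_u-uh)$. On $E_L$ we have $|\psi_u-\theta_u|\le L$ and $\psi_u'=h-\nu a(u,\theta_u)$. Hence
$$\frac{\mathrm d}{\mathrm du}\eta(u,\psi_u)=-\frac\nu2|\Delta|^2\tanh\big(\eta(u,\theta_u)/2\big)+o(1).$$
Whenever $|\eta(u,\psi_u)|\ge DL+1$, the number $\eta(u,\theta_u)$ has the same sign and modulus at least one. In that case $|\eta(u,\psi_u)|$ decreases at a rate bounded away from zero. Since it is $o(U)$ at time $\delta U$, we get $|\eta(u,\theta_u)|\le2DL+1$ on $[2\delta U,U]$ for large $U$.

**The growth stays in one direction.** On this interval $A=\lambda_uee^\top+R_u$, where $e=\Delta/|\Delta|$, $\lambda_u\ge\lambda_{\min}(L)>0$ and $\|R_u\|\le\zeta=o(1)$. Solve $v'=Av$ with $v_{2\delta U}=e$, and write $v=v_\parallel e+v_\perp$. As long as $|v_\perp|\le v_\parallel$,
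$$v_\parallel'\ge(\lambda_u-2\zeta)v_\parallel,\qquad|v_\perp'|\le2\zeta v_\parallel.$$
For $4\zeta<\lambda_{\min}(L)$, the inequality $|v_\perp|\le v_\parallel$ is therefore preserved. Since $|J_{2\delta U}^{-1}e|\le1$,
$$\log\|J_U\|\ge\log|v_U|\ge\int_{2\delta U}^U(\lambda_u-2\zeta)\,\mathrm du\ge G-2\delta D^2U-o(U).$$
As $\delta$ is arbitrary, the claim follows. ∎

## D Stability of the backward kernels

The following fact is classical (Vlasov, 1973). We include a proof.

**Lemma D.1.** *$\mathcal M$ is ball-connected if and only if every $\mathrm P(x)$ is connected.*

*Proof.* One direction follows from $\mathrm P(x)=\mathcal M\cap\bar B(x,d_{\mathcal M}(x))$. Conversely, suppose that $\mathcal M\cap\bar B(x,R)$ is the disjoint union of compact sets $F_1\ni z_1$ and $F_2\ni z_2$. For $y\in[x,z_i]$ we have $\mathrm P(y)\subset\bar B(y,|y-z_i|)\subset\bar B(x,R)$. The two closed sets $\{y:\mathrm P(y)\cap F_i\ne\emptyset\}$ thus cover the broken line $[z_1,x]\cup[x,z_2]$, and each meets it. They have a common point $y$ on this line, and $\mathrm P(y)$ is disconnected. ∎

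For $t>\varepsilon$, Gaussian conditioning shows that $\mathrm Q_{t,\varepsilon}(x)$ is the law of
$$\chi_1x+\chi_0(X+\varsigma Z),\tag{14}$$
where $X\sim\pi_{u_t,g_tx}$, the vector $Z$ is an independent standard Gaussian, and
$$\chi_0=\frac{m_\varepsilon\sigma_{t-\varepsilon}^2}{\sigma_t^2}\le1,\qquad\chi_1=\frac{m_{t-\varepsilon}\sigma_\varepsilon^2}{\sigma_t^2}\le1,\qquad\varsigma=\frac{\sigma_\varepsilon\sigma_t}{m_\varepsilon\sigma_{t-\varepsilon}}\ge\sigma_\varepsilon.$$

### D.1 Proof of Theorem 4(a)

The case $t=\varepsilon$ is trivial, so let $t>\varepsilon$. For $\lambda\in[0,1]$, set $x_\lambda=x+\lambda(y-x)$, $\pi_\lambda=\pi_{u_t,g_tx_\lambda}$ and $\mu_\lambda=\pi_\lambda*\mathrm N(0,\sigma_\varepsilon^2\mathrm{Id})$. By (14), the distance to be bounded is at most $|x-y|+\mathbf W_p(\mu_0,\mu_1)$.

Fix $\lambda$ and put
$$r=\frac{\sigma_\varepsilon^2}{\sqrt p\,(1+R+D)},\qquad V(z)=\frac{|x_\lambda-m_tz|^2}{2\sigma_t^2}.$$
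Then $\pi_\lambda\propto e^{-V}\pi$. The sublevel sets of $V$ are balls, and $V$ is $(1/r)$-Lipschitz on $\mathcal M$. Let $N\subset\mathcal M$ be a maximal set with mutual distances greater than $2r$. Choose $n_0\in N$ within $2r$ of a minimizer of $V$ on $\mathcal M$.

**Paths inside sublevel sets.** For $z\in\mathcal M$, the set $S_z=\mathcal M\cap\{V\le V(z)\}$ is connected. Let $N_z$ consist of the points of $N$ within $2r$ of $S_z$. It contains $n_0$, and the closed balls of radius $2r$ around its points cover $S_z$. Hence $n_0$ is joined to $z$ through distinct points of $N_z$, with steps of length at most $4r$. For smooth $f$, this gives
$$|f(z)-f(n_0)|\le4r\sum_{n\in N_z}\sup_{\bar B(n,4r)}|\nabla f|.\tag{15}$$

**Comparison with the smoothed law.** Let $\varphi\in\mathrm C_c^\infty(\mathbb R^d)$ and $p'=p/(p-1)$. Set
$$f(z)=\mathbb E\varphi(z+\sigma_\varepsilon Z),\qquad\Psi(z)=\big(\mathbb E|\nabla\varphi(z+\sigma_\varepsilon Z)|^{p'}\big)^{1/p'}.$$
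If $|z''-z'|\le5r$, a Gaussian change of mean and Hölder's inequality give
$$|\nabla f(z'')|\le\exp[25(p-1)r^2/(2\sigma_\varepsilon^2)]\,\Psi(z')\le e^{13}\Psi(z').$$
For $n\in N_z$ and $z'\in\mathcal M\cap\bar B(n,r)$, we also have $V(z')\le V(z)+3$. We average over such $z'$ using A2. Since the balls $\bar B(n,r)$ are disjoint, (15) yields
$$e^{-V(z)}|f(z)-f(n_0)|\le4e^{16}\mathtt c^{-1}r^{1-k}\int\Psi e^{-V}\,\mathrm d\pi.$$
Integrating against $\pi(\mathrm dz)$, normalizing, and using Jensen's inequality, we obtain
$$\int|f-f(n_0)|\,\mathrm d\pi_\lambda\le4e^{16}\mathtt c^{-1}r^{1-k}\|\nabla\varphi\|_{\mathrm L^{p'}(\mu_\lambda)}.$$
Now $\partial_\lambda\mu_\lambda(\varphi)=g_t\operatorname{Cov}_{\pi_\lambda}(f,\langle y-x,\cdot\rangle)$ and $g_tDr\le1$. Therefore
$$|\partial_\lambda\mu_\lambda(\varphi)|\le\mathtt K\|\nabla\varphi\|_{\mathrm L^{p'}(\mu_\lambda)},\qquad\mathtt K=4e^{16}\mathtt c^{-1}r^{-k}|x-y|.$$

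**Conclusion.** Apply this bound to test functions on $(0,1)\times\mathbb R^d$. The Hahn–Banach and Riesz theorems give a vector field $v$ with
$$\partial_\lambda\mu_\lambda+\operatorname{div}(v_\lambda\mu_\lambda)=0,\qquad\|v\|_{\mathrm L^p(\mu_\lambda\mathrm d\lambda)}\le\mathtt K.$$
A weakly continuous solution of this equation satisfies $\mathbf W_p(\mu_0,\mu_1)\le\int_0^1\|v_\lambda\|_{\mathrm L^p(\mu_\lambda)}\,\mathrm d\lambda$ (Ambrosio et al., 2008, Theorem 8.3.1). Hence $\mathbf W_p(\mu_0,\mu_1)\le\mathtt K$. ∎

### D.2 Proof of Theorem 4(b)

By Lemma D.1, some $\mathrm P(x_\star)$ is the union of two non-empty compact sets $F_1,F_2$ at distance $5\ell>0$. Choose $z_i\in F_i$, and choose $y_i$ in the open segment $(x_\star,z_i)$. Then $\mathrm P(y_i)=\{z_i\}$. If the $y_i$ are close enough to $x_\star$, upper semicontinuity ensures that $\mathrm P(y)$ lies in the open $\ell$-neighborhood of $F_1\cup F_2$ for every $y$ on $\Gamma=[y_1,x_\star]\cup[x_\star,y_2]$.

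Take $t=2\varepsilon$. For $y\in\Gamma$, let $\mu_y$ be the law of $X+\varsigma Z$ in (14) with $x=m_ty$. The law of $X$ is proportional to $e^{-u_t|z-y|^2/2}\pi(\mathrm dz)$. As $\varepsilon\to0$, we have $u_t\sim1/(4\varepsilon)$, $\varsigma^2=O(\varepsilon)$ and $\chi_0\to1/2$.

Let $O_i$ be the open $2\ell$-neighborhood of $F_i$. By compactness, $|z-y|^2-d_{\mathcal M}(y)^2$ is bounded away from zero for $y\in\Gamma$ and $z\in\mathcal M$ at distance at least $\ell$ from $F_1\cup F_2$. Also, $\inf_{z\in\mathcal M}\pi(\bar B(z,r))>0$ for each $r>0$. With the Gaussian tail bound, these facts give $c>0$ such that, for small $\varepsilon$,
$$\sup_{y\in\Gamma}\mu_y\big((O_1\cup O_2)^{\mathrm c}\big)\le\zeta:=e^{-c/\varepsilon}.$$

Moreover, $\mu_{y_1}(O_1)\to1$ and $\mu_{y_2}(O_1)\to0$. Divide $\Gamma$ into $\lfloor1/(4\zeta)\rfloor$ arcs of equal length. The endpoints $y,y'$ of one arc satisfy
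$$|y-y'|\le C\zeta,\qquad\mu_y(O_1)-\mu_{y'}(O_1)\ge2\zeta.$$
Every coupling of $\mu_y$ and $\mu_{y'}$ must then move mass at least $\zeta$ from $O_1$ to $O_2$, over a distance at least $\ell$. By (14),
$$\mathbf W_p(\mathrm Q_{t,\varepsilon}(m_ty),\mathrm Q_{t,\varepsilon}(m_ty'))\ge\chi_0\ell\zeta^{1/p}-C\zeta.$$
Since $p>1$, this proves the claim. ∎

## E Proof of Theorem 5

Write $\sigma=\sigma_\varepsilon$ and $\|\cdot\|_n$ for the $\mathrm L^n$ norm, $n\ge2$. Constants may also depend on $n$.

**Control of the moments.** Let $h_j=(e^{\gamma_j}-1)/\sigma_{T-t_j}^2$, so that $h_j\le1/2$. By (3) and A3, the conditional mean of $Y_{j+1}$ in (2) has norm at most
$$(1-h_j/2)|Y_j|+2h_j(D+1).$$
The noise variance is at most $3h_j$ per coordinate.

If $\mathbb E[V'\mid V]=0$, then $\|V+V'\|_n^2\le\|V\|_n^2+(n-1)\|V'\|_n^2$ (Rio, 2009). The vector case follows from the scalar one by taking inner products with an independent Gaussian vector. Consequently
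$$\|Y_{j+1}\|_n^2\le(1-h_j/2)\|Y_j\|_n^2+Ch_j,$$
and $\sup_j\|Y_j\|_n\le C(1+|x|)$.

**Control of one step.** Differentiating (3) gives, for $t\ge\varepsilon$,
$$\|\nabla^2\log p_t\|\le C\sigma^{-4},\qquad|\partial_t\nabla\log p_t(y)|\le C(1+|y|)\sigma^{-6}.$$
Also $|\boldsymbol s(t,y)|\le C(1+|y|)\sigma^{-2}$. Realize one step of (2) as the solution on $[t_j,t_{j+1}]$ of
$$\mathrm d\bar{\mathbf Y}_t=\{\bar{\mathbf Y}_t+2\boldsymbol s(T-t_j,Y_j)\}\,\mathrm dt+\sqrt2\,\mathrm d\mathbf B_t,\qquad\bar{\mathbf Y}_{t_j}=Y_j.$$
Since $\gamma\le\sigma^4$, we have $\|\bar{\mathbf Y}_t-Y_j\|_n\le C(1+|x|)\gamma^{1/2}$, and hence
$$\|\nabla\log p_{T-t}(\bar{\mathbf Y}_t)-\boldsymbol s(T-t_j,Y_j)\|_n\le C(1+|x|)\sigma^{-4}(\mathtt M+\gamma^{1/2}).$$
Let $\tilde Y_{j+1}$ be the result of running (1) from $Y_j$ over the same interval, with the same noise. The Grönwall factor over one step is $e^{C\gamma_j\sigma^{-4}}\le C$. Therefore
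$$\|\tilde Y_{j+1}-Y_{j+1}\|_n\le C\gamma_j(1+|x|)\sigma^{-4}(\mathtt M+\gamma^{1/2}).$$

**Summation.** Let $\mu_j=\mathcal L(Y_j)\mathrm Q_{T-t_j,\varepsilon}$, so that $\mu_0=\mathrm Q_{T,\varepsilon}(x)$ and $\mu_K=\mathcal L(Y_K)$. The laws $\mu_j$ and $\mu_{j+1}$ are obtained by applying the same kernel to $\tilde Y_{j+1}$ and $Y_{j+1}$. Theorem 4(a), convexity of $\mathbf W_p^p$ and the Cauchy–Schwarz inequality give
$$\mathbf W_p(\mu_j,\mu_{j+1})\le C\gamma_j(1+|x|)^{k+1}\sigma^{-2k-4}(\mathtt M+\gamma^{1/2}).$$
Summing over $j$ and using $\sigma^2\ge\varepsilon/2$ proves (5).

For (6), integrate the $p$-th power of (5) over a standard Gaussian starting point $Z$. Couple $Z$ with $m_T\mathbf X_0+\sigma_TZ$, which has density $p_T$. By Theorem 4(a), this change of initialization costs at most $C\varepsilon^{-k}e^{-T}$. Finally, $\mathbf W_p(\mathcal L(\mathbf X_\varepsilon),\pi)\le C\varepsilon^{1/2}$.

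**The converse.** Take $T=2\varepsilon$ and $x,y$ from Theorem 4(b). Let $v=g_T(y-x)$, and let $\boldsymbol s$ be the exact score of the tilted target $\pi_{0,v}$. By (3) and $\|A\|\le D^2$, assumption A3 holds for small $\varepsilon$ with
$$\mathtt M=D^2|v|\le C\varepsilon^{-1}e^{-c/\varepsilon}.$$
As $\gamma\to0$, the scheme started at $x$ converges in $\mathbf W_p$ to the backward kernel of $\pi_{0,v}$, because its drift is Lipschitz for fixed $\varepsilon$. By (14), this limit is $\mathrm Q_{T,\varepsilon}(y)$ translated by $\chi_1(x-y)$. Its distance from $\mathrm Q_{T,\varepsilon}(x)$ is at least
$$C^{-1}e^{-c/(p\varepsilon)}-Ce^{-c/\varepsilon}.$$
Since $p>1$, this exceeds $e^{c'/\varepsilon}\mathtt M$ for some $c'>0$ and all small $\varepsilon$. ∎
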